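\documentclass{amsart}
\usepackage{amssymb,amsmath,mathrsfs,geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Self-scaled flexible group sparse regularization]{Self-Scaled Flexible Group Sparse Regularization: Gaussian Matrix Recovery Without Spurious Local Minimizers Near the Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The flexible group sparse regularizer (FLGSR) of Yu, Bai and Zhang replaces the rank by a penalty on groups of columns of two factors. Its equivalence theory concerns global minimizers, while its solvers are local. We close this gap for Gaussian measurements, using an explicit FLGSR model whose scale parameter is optimized together with the factors. Consider a fixed $m\times n$ matrix, $m\le n$, of rank $r$ and condition number $\kappa$. We prove that, with high probability, every local minimizer recovers it from
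\[p\ge(1+\epsilon)\,r\left(m+n+\tfrac14\sqrt{mn}\right)\]
measurements, with an error proportional to the noise. We assume that $p\log(2n\kappa)/n^2$ is small, and that each group is a single column or has size at most a small fraction of $p/n$. The model uses neither the rank, nor the singular values, nor the noise level. For very rectangular matrices the bound matches the number of degrees of freedom, even when $r$ is proportional to $m$, and is therefore optimal. For square matrices it is $9/8$ times that number, whereas the nuclear norm needs a factor of $3$. For noiseless data, a proximal method on the spectral form of the model converges linearly from every starting point.
\end{abstract}

\maketitle

\section{Introduction}

Low rank matrix recovery (LRMR) asks for a matrix $C^*\in\R^{m\times n}$ of small rank $r$, given a linear map $\sA:\R^{m\times n}\to\R^p$ and a vector $b$ close to $\sA(C^*)$. We take $m\le n$ throughout. The basic formulation is
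\begin{equation}\label{P}
\min_{C\in\R^{m\times n}}\rank(C),\quad\mbox{s.t.}\quad\|\sA(C)-b\|_2\le\sigma .
\end{equation}
The unknown has $r(m+n-r)$ degrees of freedom.

The usual convex surrogate is the nuclear norm \cite{RFP10}. For Gaussian $\sA$ and $r\ll m$ it needs about $2r(m+n+\sqrt{mn})$ measurements \cite{ALMT14,DG14}, which is two to three times the degrees of freedom. Nonconvex methods do better in experiments \cite{MF12}. The Bayesian method of Xin and Wipf \cite{XW14} and the message passing method of Romanov and Gavish \cite{RG18} come close to the degrees of freedom in simulations. Xin and Wipf also exclude spurious minimizers for rank one and block diagonal measurements.

Group sparse regularizers on the factors of $C=XY^T$ give nonconvex surrogates that need no singular value decomposition (SVD) and no rank estimate \cite{FDCU19,JFWZ21}. Yu, Bai and Zhang \cite{YBZ24} allowed groups of any size and called the result FLGSR. Two difficulties remain. 1) They compare the global minimizers of several models, assuming that a scale parameter $\nu$ is below an unknown threshold, but their convergence theorems give only stationary points. 2) The known theorems that exclude spurious local minimizers mostly assume a restricted isometry property of order at least $2r$ \cite{BNS16,OCAL17}. The sharp theorem of this kind is due to McRae and Zhang \cite{MZ26}; see \cite{McR26} for other assumptions. When $2r\le m$, any such isometry property already forces $p\ge2rn$. We know of no published result showing that a rank surrogate is free of spurious local minimizers near the degrees of freedom for Gaussian measurements.

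We treat $\nu$ as a variable and charge a multiple of $\log\nu$ for it. The results below concern Gaussian $\sA$ and a fixed $C^*$ with condition number $\kappa$, and they assume that $p\log(2n\kappa)/n^2$ is small.
\begin{itemize}
\item[(1)] If $p\ge(1+\epsilon)r(m+n+\frac14\sqrt{mn})$, every local minimizer of the factorized model recovers $C^*$, exactly for noiseless data and stably otherwise (Theorem \ref{main}). The groups are arbitrary, up to a size that is a small fraction of $p/n$. The model is given no information about $C^*$ or the noise.
\item[(2)] If $m\log(2n\kappa)/n$ is small, $1+\epsilon$ times the degrees of freedom suffice, at any rank for which this count is at most $mn$ (Corollary \ref{wide}). In this regime the absence of spurious local minimizers costs asymptotically no more measurements than identifiability does.
\item[(3)] The spectral form of the model has no approximate stationary point away from $C^*$ (Theorem \ref{core}). For noiseless data, a proximal method therefore converges linearly from every starting point, at a rate that depends only on $\epsilon$ (Theorem \ref{alg}).
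\end{itemize}

Several ingredients have earlier sources. Our scalar penalty is the one whose proximal map is the optimal shrinker of Gavish and Donoho for square matrices \cite{GD17}. Joint minimization over a scale is familiar from the scaled lasso \cite{SZ12}. The proof is a smoothed Kac--Rice count. Exact counts were used in \cite{FMM21,AMS25,MS26}, and approximate critical points of spin glasses were treated in \cite{HS23}. The key point here is that, for this penalty, a contour integral bounds the Hessian determinant at every candidate point. The count then reduces to a spiked Gaussian matrix and one scalar inequality.

\textbf{Notation.} The singular values of $C$ are $\sigma_1(C)\ge\sigma_2(C)\ge\cdots$, and $\kappa=\sigma_1(C^*)/\sigma_r(C^*)$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. The factors are $X=[X_1,\dots,X_s]$ and $Y=[Y_1,\dots,Y_s]$, where $X_i\in\R^{m\times n_i}$, $Y_i\in\R^{n\times n_i}$ and $\sum_in_i\ge m$. We write $n_{\max}=\max_in_i$ and $\|X\|_{2,0}=\sum_{X_i\ne0}n_i$.

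\section{Self-scaled flexible group sparse regularizer}

For $x\ge0$ let $t=t(x)\in(0,1]$ solve $x=1/t-t$, and put $\psi(x)=1-t^2-2\log t$. Then
\[
\psi(0)=0,\qquad\psi'(x)=2t=\sqrt{x^2+4}-x,\qquad x\psi'(x)=2(1-t^2),\qquad-1\le\psi''<0 .
\]
In particular, $x\psi'(x)$ increases strictly from $0$ to $2$.

\begin{defi}
Let $\mu>0$ and $\rho>0$, with $2\rho\notin\mathbb Z$. For $\nu>0$ put
\[
\Psi_\nu(X,Y)=\frac12\sum_{i=1}^sn_i\left[\psi\Big(\frac{\|X_i\|_F^2}{n_i\nu}\Big)+\psi\Big(\frac{\|Y_i\|_F^2}{n_i\nu}\Big)\right].
\]
The self-scaled FLGSR model is
\begin{equation}\label{F}
\min_{X,Y}\ F(X,Y):=\inf_{\nu>0}\ \nu\exp\left\{\frac1{2\rho}\Big(\Psi_\nu(X,Y)+\frac\mu\nu\|\sA(XY^T)-b\|_2\Big)\right\}.
\end{equation}
\end{defi}

For groups of equal size $k$, $\Psi_\nu$ is the penalty in \cite[Definition 2.1]{YBZ24} with $\phi(x)=\psi(x^2/(k\nu))$. Since $\psi(x)=2\log x+O(1)$ for large $x$,
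\begin{equation}\label{zero}
F(X,Y)=0\iff\sA(XY^T)=b\ \text{ and }\ \tfrac12(\|X\|_{2,0}+\|Y\|_{2,0})<\rho .
\end{equation}
In all other cases the infimum over $\nu$ is positive and attained.

We also need the spectral functions
\[
R(C)=\sum_j\psi(\sigma_j(C)),\qquad\tau(C)=\sum_j\big(1-t(\sigma_j(C))^2\big)\le\rank(C).
\]
The function $R+\frac12\|\cdot\|_F^2$ is convex. If $C=\sum_j\sigma_ju_jv_j^T$ is a compact SVD, then by \cite{Lew95} the subdifferential $\partial R(C)$ consists of the matrices
\begin{equation}\label{sub}
Z=\sum_j\psi'(\sigma_j)u_jv_j^T+Z_\perp,\qquad C^TZ_\perp=0,\quad Z_\perp C^T=0,\quad\|Z_\perp\|_2\le2 .
\end{equation}
They satisfy $\langle Z,C\rangle=2\tau(C)$ and $\|Z\|_2,\|Z^TC\|_2,\|CZ^T\|_2\le2$.

\begin{lemma}\label{group}
Let $\ell:\R^{m\times n}\to\R$ be convex, and let $(X,Y)$ be a local minimizer of $\Psi_1(X,Y)+\ell(XY^T)$. Put $C=XY^T$. Then $\|X_i\|_F^2=\|Y_i\|_F^2=:n_i\bar\sigma_i$ for every $i$. Moreover, there are $Z\in\partial R(C)$ and $Z'\in-\partial\ell(C)$ with
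\[
\|Z-Z'\|_F^2\le8(n_{\max}-1),\qquad\Big|\sum_in_i\bar\sigma_i\psi'(\bar\sigma_i)-2\tau(C)\Big|\le4(n_{\max}-1).
\]
\end{lemma}

\begin{proof}
We first use variations that keep $C$ fixed. The variation $(e^\theta X_i,e^{-\theta}Y_i)$ gives $\|X_i\|_F=\|Y_i\|_F$, because $x\psi'(x)$ is strictly increasing. Let $w_j=\psi'(\bar\sigma_i)$ when column $j$ belongs to group $i$, and let $W=\operatorname{diag}(w_j)$. The variations $(XQ,YQ^{-T})$ give $X^TXW=WY^TY$. Comparing the $(j,k)$ and $(k,j)$ entries shows that $X^TX=Y^TY=:P$. After an orthogonal change within each group, the diagonal blocks of $P$ are diagonal.

Take columns $j,k$ in different groups and rotate them by the angle $\theta$ in both factors. This moves the squared norm $P_{jk}\sin2\theta+(P_{kk}-P_{jj})\sin^2\theta$ into the group of $j$. The penalty is a strictly concave function of this amount, with slope $w_j-w_k$ at zero. Hence $P_{jk}=0$, and $P_{jj}<P_{kk}$ implies $w_j>w_k$. So the columns are $\sqrt{\sigma_j}u_j$ and $\sqrt{\sigma_j}v_j$ for an SVD of $C$ padded with zeros, and each group holds a consecutive run of the sorted singular values.

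In the singular bases write $C=\operatorname{diag}(\Sigma,0)$ with $\Sigma\succ0$. For any $\Delta$ and small $\theta>0$, put $\Sigma_\theta=\Sigma+\theta\Delta_{11}$. Then
\[
C+\theta\Delta=\binom{\Sigma_\theta}{\theta\Delta_{21}}\Sigma^{-1/2}\cdot\Sigma^{1/2}\big(I,\ \theta\Sigma_\theta^{-1}\Delta_{12}\big)+\operatorname{diag}\big(0,\theta\Delta_{22}+O(\theta^2)\big).
\]
Place the first product on the nonzero columns, and a balanced SVD factorization of the second term on the zero columns. With $Z_0=\sum_{\sigma_j>0}w_ju_jv_j^T$, local minimality gives
\[
\ell'(C;\Delta)+\langle Z_0,\Delta\rangle+2\|\Delta_{22}\|_*\ge0\quad\text{for all }\Delta .
\]
By separation, some $Z'=Z_0+Z_\perp$ with $Z_\perp$ as in \eqref{sub} lies in $-\partial\ell(C)$. Define $Z$ by \eqref{sub} with the same $Z_\perp$.

Both $\psi'(x)$ and $x\psi'(x)$ are monotone with values in $[0,2]$, so their oscillations over the runs sum to at most $2$. The two errors are thus at most $4n_{\max}$ and $2n_{\max}$. They vanish if $n_{\max}=1$.
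\end{proof}

\begin{remark}
Both departures from the penalty model of \cite{YBZ24} have a purpose. With a concave increasing $\phi$, the point $(0,0)$ is always a local minimizer, since the penalty grows linearly there and the loss changes quadratically. With our $\phi$ but a fixed $\nu$, consider single columns and suppose that every small multiple of $C^*$ is recovered exactly. The matrices $Z$ of Lemma \ref{group} then accumulate at a dual certificate for the nuclear norm. So a fixed scale cannot improve on the nuclear norm for all spectra.
\end{remark}

\section{LRMR with the self-scaled FLGSR: Equivalence analysis}

Fix $\epsilon\in(0,1/4)$. The parameters depend only on $m,n,p$ and $\epsilon$:
\begin{equation}\label{par}
\bar r=\frac p{m+n+\frac14\sqrt{mn}},\qquad(1-2\epsilon)\bar r\le\rho\le(1-\epsilon)\bar r,\qquad\mu=\Big(1-\frac\epsilon{16}\Big)\frac{2\sqrt p}{\sqrt m+\sqrt n},
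\end{equation}
with $2\rho\notin\mathbb Z$. The entries of $\sA$ are independent $N(0,1/p)$ variables, $C^*$ is deterministic, and $\sigma=\|b-\sA(C^*)\|_2$. Our assumption is
\begin{equation}\label{ass}
1\le r\le(1-3\epsilon)\bar r,\qquad p\log(2n\kappa)\le\delta n^2 .
\end{equation}

\subsection{Stationary points of the spectral problem}
Put
\[
\mathcal L(C,\nu)=R(C/\nu)+\frac\mu\nu\|\sA(C)-b\|_2+2\rho\log\nu,\qquad T(C,\nu)=\tau(C/\nu)+\frac\mu{2\nu}\|\sA(C)-b\|_2 .
\]
Then $\nu\,\partial_\nu\mathcal L=2\rho-2T$.

\begin{defi}\label{stat}
A pair $(C,\nu)$ is $\delta$-stationary if there are $Z\in\partial R(C/\nu)$ and $v\in\R^p$ such that $\|v\|_2\le\mu$, $\langle v,b-\sA(C)\rangle=\mu\|b-\sA(C)\|_2$, and
\[
\|Z-\sA^*(v)\|_F\le\delta\sqrt{\bar r},\qquad|T(C,\nu)-\rho|\le\delta\bar r .
\]
\end{defi}

\begin{theorem}\label{core}
There is $\delta_0=\delta_0(\epsilon)\in(0,\epsilon/4)$ with the following property. Suppose that \eqref{ass} holds with $\delta=\delta_0$. Then, with probability at least $1-e^{-\delta_0p}$, for all $b$, $C$ and $\nu>0$:
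\begin{itemize}
\item[(1)] if $T(C,\nu)\le\rho+\epsilon\bar r/4$, then $\|C-C^*\|_F\le(\sqrt{\bar r}\,\nu+\sigma)/\delta_0$;
\item[(2)] if $(C,\nu)$ is $\delta_0$-stationary, then $\delta_0\sqrt{\bar r}\,\nu<\sigma$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

\subsection{Link between problems \eqref{P} and \eqref{F}}

\begin{theorem}\label{main}
There is $\delta=\delta(\epsilon)>0$ such that, under \eqref{par} and \eqref{ass}, the following holds with probability at least $1-e^{-\delta p}$. For every $b$ and every grouping with $n_{\max}\le1+\delta\bar r$, every local minimizer of \eqref{F} satisfies
\[
\|XY^T-C^*\|_F\le\sigma/\delta .
\]
If $\sigma=0$, local minimizers exist and all of them are global. Their common product $C^*$ is then the unique solution of \eqref{P}.
\end{theorem}

\begin{proof}
Take $\delta=\delta_0^2/8$ and work on the event of Theorem \ref{core}. Let $(X,Y)$ be a local minimizer and put $C=XY^T$.

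If $F(X,Y)=0$, then \eqref{zero} gives $T(C,\nu)<\rho$ for all $\nu$. Let $\nu\to0$ in Theorem \ref{core}(1) to get the bound. For $\sigma=0$, the same argument shows that $C^*$ is the only feasible matrix of rank below $\rho$.

If $F(X,Y)>0$, let $\nu$ attain the infimum in \eqref{F}. The expression under the infimum majorizes $F$ and agrees with it at $(X,Y)$, so it has a local minimum there. Apply Lemma \ref{group} to $(X,Y)/\sqrt\nu$. Optimality of $\nu$ reads
\[
\sum_in_i\bar\sigma_i\psi'(\bar\sigma_i)+\mu\|\sA(C)-b\|_2/\nu=2\rho,
\]
so $(C,\nu)$ is $\delta_0$-stationary. Theorem \ref{core} gives $\sigma>0$ and $\|C-C^*\|_F\le2\sigma/\delta_0^2$.

Finally, $C^*$ can be factorized on groups of total size at most $r+n_{\max}-1<\rho$. When $\sigma=0$, such a factorization has $F=0$.
\end{proof}

\begin{corollary}\label{wide}
For every $\epsilon'>0$ there are $\epsilon,\delta>0$ such that the conclusions of Theorem \ref{main} hold whenever
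\[
m\log(2n\kappa)\le\delta n\qquad\text{and}\qquad(1+\epsilon')\,r(m+n-r)\le p\le mn .
\]
If instead $p<r(m+n-r)$, then almost surely other matrices of rank $r$ have the same measurements as $C^*$.
\end{corollary}

\begin{proof}
We have $r(m+n-r)\ge rn$ and $m+n+\frac14\sqrt{mn}=(1+O(\sqrt\delta))n$, so \eqref{ass} holds for small $\epsilon$ and $\delta$. If $p<r(m+n-r)$, the restriction of $\sA$ to the tangent space of the rank $r$ manifold at $C^*$ is almost surely onto and has a kernel. The implicit function theorem gives the last claim.
\end{proof}

\section{A Proximal Alternating Method}

\subsection{The proposed method}
Start from any $C^0$, and repeat the following for $j=0,1,\dots$.
\begin{itemize}
\item[] \textbf{Step 1.} Find $\nu_j$ with $T(C^j,\nu_j)=\rho$. If there is none, stop.
\item[] \textbf{Step 2.} Let $C^{j+1}$ minimize $\mathcal L(C,\nu_j)+\|C-C^j\|_F^2/\nu_j^2$.
\end{itemize}
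Step 1 minimizes $\mathcal L(C^j,\cdot)$, because $T$ decreases in $\nu$. Step 2 is a strongly convex problem.

\subsection{Convergence analysis}

\begin{theorem}\label{alg}
Let $\sigma=0$. On the event of Theorem \ref{core}, the method can stop only at $C^*$. There is $c=c(\epsilon)>0$ such that, for every $C^0$,
\[
\|C^j-C^*\|_F\le c^{-1}e^{-cj}\big(\|C^0\|_*/\sqrt{\bar r}+\|\sA(C^0)-b\|_2\big).
\]
\end{theorem}

\begin{proof}
If the method stops, then $T(C^j,\nu)<\rho$ for all $\nu$, and $C^j=C^*$ by Theorem \ref{core}(1).

If $\|C^{j+1}-C^j\|_F\ge\delta_0\sqrt{\bar r}\,\nu_j/2$, Step 2 lowers $\mathcal L$ by at least $\delta_0^2\bar r/4$. Otherwise its optimality condition gives all requirements of Definition \ref{stat} at $(C^{j+1},\nu_j)$ except the last. Theorem \ref{core}(2) then forces $|T(C^{j+1},\nu_j)-\rho|>\delta_0\bar r$. Since $|\partial\log T/\partial\log\nu|\le1$, the next Step 1 either stops or lowers $\mathcal L$ by at least $2\int|T-\rho|\,d\log T\ge c\bar r$.

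Hence $\nu_j\le e^{\mathcal L(C^j,\nu_j)/2\rho}\le e^{-cj}e^{\mathcal L(C^0,\nu_0)/2\rho}$. Put $\nu=(2\|C^0\|_*+\mu\|\sA(C^0)-b\|_2)/(2\rho)$. As $\psi(x)\le2x$ and $\nu_0$ is optimal, $e^{\mathcal L(C^0,\nu_0)/2\rho}\le e\nu$. Theorem \ref{core}(1) completes the proof.
\end{proof}

\section{Conclusions}
For Gaussian measurements satisfying \eqref{ass}, optimizing the scale of an FLGSR makes its local minimizers solve the rank minimization problem. The measurement count is optimal for very rectangular matrices. We do not know whether the term $\frac14\sqrt{mn}$ can be removed for other shapes. The theorems do not cover matrix completion, and the constants $\delta$ are not explicit. The factorized model needs no SVD, but it may have saddle points, and our convergence rate is proved only for the spectral method.

\appendix

\section{Proof of Theorem \ref{core}}\label{appA}

If no $\delta_0$ worked, there would be a sequence of instances with $\delta_0\to0$ and failure probability above $e^{-\delta_0p}$. We show that along such a sequence the failure probability is eventually at most $e^{-cp}$. The constants $c>0$, and those in $O(\cdot)$ and $\asymp$, depend only on $\epsilon$. Each $o(\cdot)$ is a deterministic bound along the sequence. We use Gaussian concentration and volumetric nets as in \cite{Ver18}.

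\subsection{Preliminaries}
Put
\[
N=\tfrac14(\sqrt m+\sqrt n)^2,\quad\alpha=\frac pN,\quad a=\frac{\sqrt{mn}}N\in(0,1],\quad d=\frac{m+n}N=4-2a,\quad\beta_0=1-\frac\epsilon{16}.
\]
Then $\alpha=(d+a/4)\bar r\asymp\bar r$, $\mu=\beta_0\sqrt\alpha$ and $\alpha\log(2n\kappa)=o(n)$. The map $A=\sqrt\alpha\sA$ has $N(0,1/N)$ entries. A \emph{noise matrix} is an $m\times n$ matrix $H$ with independent $N(0,1/N)$ entries. It satisfies $\E\|H\|_2\le2$.

Let $\tn M$ be the root mean square of the $\lceil\alpha\rceil$ largest singular values of $M$, padded with zeros. This is a unitarily invariant norm. If $\rank(M')=O(\alpha)$, then $|\langle M,M'\rangle|\le O(\sqrt\alpha)\tn M\|M'\|_F$.

Write $\widetilde M=\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$, and let $\pi_M$ put mass $1/N$ at each eigenvalue of $\widetilde M$. Let $\omega(z)$ be the root of $\omega^2-(z^2-d)\omega+a^2=0$ with $|\omega|\le a$. Let $\pi$ be the measure of mass $d$ on $[-2,2]$ with
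\[
\int\frac{d\pi(s)}{z-s}=\frac{d+2\omega(z)}z,\qquad\text{and put}\quad V(y)=\int\log|y-s|\,d\pi(s).
\]
We use the Marchenko--Pastur theorem \cite{BS10} in the following form. For a noise matrix, the $2$-Wasserstein distance from $\pi_H$ to $\pi$ tends to zero in probability. For nonreal $z$, the traces of the two diagonal blocks of $(z-\widetilde H)^{-1}$, divided by $N$, are asymptotic to $(m/N+\omega)/z$ and $(n/N+\omega)/z$. These statements are immediate when $m/n\to0$.

\begin{lemma}\label{scalar}
\begin{itemize}
\item[(1)] $0\le yV'(y)\le4$ for $y>0$. If $y=h+1/h$ with $0<h<1$, then $0<\omega(y)\le ah^2$ and $\sqrt{y^2-4}\,|V''(y)|\le V'(y)$.
\item[(2)] If $x>0$, $t=t(x)$ and $l,\beta\in(0,1]$, then
\[
V\Big(\frac{2t+x}\beta\Big)-V\Big(\frac{2t+lx}\beta\Big)\le\Big(d+\frac a4\Big)(1-t^2)\log\frac1l .
\]
\end{itemize}
\end{lemma}
The proof is in Appendix \ref{appB}.

\begin{lemma}\label{det}
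Let $D\succ-I$ be symmetric and put $J=(D+I)^{-1}$. Let $\Gamma$ have $p-1$ rows and independent $N(0,1/p)$ entries, and put $L=\left(\begin{smallmatrix}-D&\Gamma^T\\\Gamma&\gamma I\end{smallmatrix}\right)$ with $\gamma\ge0$. For $0<\eta\le1$,
\[
\E\log|\det(L+\mathrm i\eta I)|\le p(\gamma+\eta-1)-\log\det J+2\big(\tr(J^2-J)\big)_++5\eta\tr J^2+O(\log p).
\]
\end{lemma}

\begin{proof}
We may take $D$ diagonal. Put $\zeta=\gamma+\mathrm i\eta$ and $W=\Gamma^T\Gamma$. Up to sign, the determinant is
\[
\sum_{|S|<p}\zeta^{p-1-|S|}\det W_S\prod_{j\notin S}(D_j-\mathrm i\eta),
\]
where $W_S$ is a principal submatrix. Let $c_j=\prod_{i=1}^j(1-i/p)$ and $k=|S\cap S'|$. Apply Gram--Schmidt to the columns of $\Gamma$, starting with those in $S\cap S'$. The two minors become products of independent scaled $\chi^2$ variables, of which the first $k$ are shared. This gives the known formula (see \cite{DMO08})
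\[
\E\det W_S\det W_{S'}=\frac{c_{|S|}c_{|S'|}\,p(p+1)}{(p-k)(p+1-k)}=c_{|S|}c_{|S'|}\,p(p+1)\int_0^1u^{p-1-k}(1-u)\,du .
\]
Also $\zeta^{p-1-j}c_j=\frac{p!}{p^p}\oint e^{p\zeta z}z^{j-p}\frac{dz}{2\pi\mathrm i}$, and this vanishes for $j\ge p$. Summing over $S$ and $S'$ gives
\[
\E|\det(L+\mathrm i\eta I)|^2=p(p+1)\Big(\frac{p!}{p^p}\Big)^2\int_0^1(1-u)u^{p-1}\oint\!\!\oint\frac{e^{p(\zeta z+\bar\zeta z')}}{(zz')^p}\prod_jQ_j\,\frac{dz\,dz'}{(2\pi\mathrm i)^2}\,du,
\]
where $Q_j=D_j^2+D_j(z+z')+zz'/u+\eta^2+\mathrm i\eta(z-z')$.

Take $|z|=|z'|=\sqrt u$. There are $z_1,z_2$ of modulus one with $z_1+z_2=z+z'$ and $z_1z_2=zz'/u$. So $|Q_j|\le|D_j+z_1||D_j+z_2|+3\eta$. Now
\[
J_j^2|D_j+z_1|^2=1+2(J_j^2-J_j)(1-\operatorname{Re}z_1),\qquad J_j^2-J_j\ge-\tfrac14 .
\]
Therefore $|Q_j|\le J_j^{-2}\exp\{\vartheta(J_j^2-J_j)+9\eta J_j^2\}$, where $\vartheta=2-\operatorname{Re}(z_1+z_2)\in[0,4]$ does not depend on $j$. Stirling's formula and Jensen's inequality finish the proof.
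\end{proof}

\begin{lemma}\label{events}
With probability at least $1-e^{-cp}$:
\begin{itemize}
\item[(G1)] $\|A(M)\|_2\le2(\sqrt k+\sqrt\alpha)\|M\|_F$ for all $k$ and all $M$ of rank at most $k$;
\item[(G2)] $\|A(C-C^*)\|_2\ge c\sqrt\alpha\|C-C^*\|_F$ whenever $\rank(C)\le k_0:=\lfloor(1-\epsilon/2)\bar r\rfloor$;
\item[(G3)] for every unit vector $q$, the matrix $G=A^*(q)$ is \emph{regular}, meaning that the $2$-Wasserstein distance from $\pi_G$ to $\pi$ is $o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
By the Chevet--Gordon inequality, the best constant in (G1) has mean at most $2\sqrt k+\sqrt\alpha$. Concentration and a union bound over $k\le m$ give (G1).

Let $U_*,V_*$ be the singular frames of $C^*$. Each normalized difference in (G2) has the form $[U_*\ U']\,\Xi\,[V_*\ V']^T$, where $U',V'$ have $k_0$ columns and $\|U'\|_2,\|V'\|_2,\|\Xi\|_F\le1$. The number of parameters is $(m+n)k_0+(r+k_0)^2\le(1-\epsilon/3)p$. So these differences have a $\theta$-net of size $O(1/\theta)^{(1-\epsilon/3)p}$. By (G1), passing to the net changes $\|A(\cdot)\|_2$ by $O(\theta\sqrt\alpha)$. At one net point, $\|A(\cdot)\|_2=O(\theta\sqrt\alpha)$ has probability at most $O(\theta)^p$. A small constant $\theta$ gives (G2).

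The distance in (G3) is $O(n^{-1/2})$-Lipschitz in $G$. For fixed $q$ and $\theta$, it exceeds $\theta$ with probability at most $e^{-c\theta^2n^2}$ for large $n$. By (G1), it is $O(1)$-Lipschitz in $q$. Since $p=o(n^2)$, a $\theta$-net of the sphere and a slowly decreasing $\theta$ give (G3).
\end{proof}

By duality, (G1) gives $\tn{A^*(q)}=O(\|q\|_2)$. Splitting an SVD into blocks of $\lceil\alpha\rceil$ terms also gives
\begin{equation}\label{tail}
\|A(M)\|_2=O(\|M\|_*+\alpha\|M\|_2).
\end{equation}

\subsection{Proof of statement (1) and a priori bounds}
Assume (G1)--(G3), and divide $C$, $C^*$ and $b$ by $\nu$. Put $E=C-C^*$ and $\varrho=\mu\|\sA(C)-b\|_2$.

Under the hypothesis of (1), $\varrho=O(\alpha)$ and $\tau(C)\le(1-3\epsilon/4)\bar r$. Hence at most $k_0$ singular values of $C$ exceed a suitable constant. Since $1-t(x)^2\asymp\min\{x,1\}$, we can write $C=C'+C''$ with $\rank(C')\le k_0$, $\|C''\|_2=O(1)$ and $\|C''\|_*=O(\alpha)$. By \eqref{tail} and (G2), $\|C'-C^*\|_F=O(\sqrt\alpha+\sigma)$. Also $\|C''\|_F=O(\sqrt\alpha)$. This proves (1).

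Now suppose that the pair violates (2), so $\sigma=o(\sqrt\alpha)$. Write $v=\beta\sqrt\alpha\,q$ with $\|q\|_2=1$ and $0\le\beta\le\beta_0$. By Definition \ref{stat}, $\varrho=0$ unless $\beta=\beta_0$, and $b-\sA(C)=\varrho q/\mu$. For a constant $S$ chosen below, let $C^\circ$ be the part of the SVD of $C^*$ with singular values at most $S$, and let $r^\circ$ be its rank.

\begin{lemma}\label{prior}
We have $\beta\asymp1$, $\|E\|_F\asymp\sqrt\alpha$ and $\rank(C)=O(\alpha)$. Moreover,
\begin{gather}
\|Z-\beta A^*(q)\|_F=o(\sqrt\alpha),\qquad\|A(E)+\varrho q/\beta\|_2=o(\alpha),\qquad\varrho+2\tau(C)=2\rho+o(\alpha),\label{eqs}\\
\langle Z,C^\circ\rangle\ge2r^\circ+\epsilon\bar r,\qquad\text{and}\qquad\rank(C)\ge r+\epsilon\bar r/2\ \text{ if }\beta<\beta_0 .\label{bad}
\end{gather}
In the original units, $\sigma_r(C^*)/S\le\nu\le\sigma_1(C^*)$.
\end{lemma}

\begin{proof}
The relations \eqref{eqs} restate stationarity, with $\varrho/\beta=\varrho/\beta_0$. By (1), $\|E\|_F=O(\sqrt\alpha)$. So $\langle Z,E\rangle=-\varrho+o(\alpha)$, and
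\begin{equation}\label{corr}
\langle Z,C^*\rangle=2\rho+o(\alpha)\ge2r+2\epsilon\bar r-o(\alpha).
\end{equation}
Let $C_r$ be a best rank $r$ approximation of $C$. Then $\langle Z,C_r\rangle\le2r$ and $\|C^*-C_r\|_F\le2\|E\|_F$. By (G1),
\[
\epsilon\bar r\le\langle Z,C^*-C_r\rangle\le O(\beta+\delta_0)\sqrt\alpha\,\|E\|_F .
\]
This gives the lower bounds on $\beta$ and $\|E\|_F$.

By (G1), $\sigma_k(Z)\le2\beta_0+O(\sqrt{\alpha/k})$. So only $O(\alpha)$ nonzero singular values of $C$ have $\psi'(\sigma_j)\ge1+\beta_0$. Each of the others contributes at least $c$ to $\tau(C)$. Thus $\rank(C)=O(\alpha)$. If $\beta<\beta_0$, then $\rank(C)\ge\tau(C)=\rho+o(\alpha)$.

Let $B=C^*-C^\circ$, with pseudoinverse $B^+$. Then
\[
B=C^*B^+C^*=CB^+C^*-EB^+C+EB^+E,
\]
and $B^+C^*$ is a projection of rank $r-r^\circ$. The norm bounds after \eqref{sub} give $\langle Z,B\rangle\le2(r-r^\circ)+O(\alpha/S)$. For large $S$, \eqref{corr} yields $\langle Z,C^\circ\rangle\ge2r^\circ+\frac32\epsilon\bar r$. Since $\|Z\|_2\le2$, some singular value of $C^\circ$ lies in $(1,S]$. This gives the range of $\nu$.
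\end{proof}

\subsection{Comparison with a spiked matrix}

\begin{lemma}\label{rare}
Fix $C^*$, $C^\circ$, $\beta\in[c,\beta_0]$ and $1\le\lambda=O(1)$. Let $\mathcal H$ be the set of matrices $H$ such that $\tn{\beta H-Z-\lambda(C-C^*)}\le c_1$ for some $C$ and $Z\in\partial R(C)$ satisfying \eqref{bad}. If $c_1=c_1(\epsilon)>0$ is small, a noise matrix belongs to $\mathcal H$ with probability at most $e^{-c_1p}$.
\end{lemma}

\begin{proof}
\emph{Case 1: $\beta<\beta_0$.} Put $k=\lceil\epsilon\bar r/2\rceil$. Since $2t(x)+\lambda x\ge2$, we have $\sigma_{r+k}(Z+\lambda C)\ge2$, and so $\sigma_k(Z+\lambda(C-C^*))\ge2$. The Euclidean norm of the $k$ largest singular values of $\beta H$ is then at least $(2-O(c_1))\sqrt k$. Its mean is at most $2\beta_0\sqrt k$, and concentration gives the claim.

\emph{Case 2: $\beta=\beta_0$.} Let $w$ be the odd function with $w(y)=y$ on $[0,2]$ and $w(2t(x)+\lambda x)=2t(x)$ for $x\ge0$. Applied to singular values, it gives $w(Z+\lambda C)=Z$. Put $M=\lambda C^*+\beta H$. We claim that
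\begin{equation}\label{mean}
\E\langle w(M),C^\circ\rangle\le(2+\epsilon/2+o(1))\,r^\circ .
\end{equation}
As $\lambda$ varies, the functions $w$ form a compact subset of $C_0(\R)$. So $w$ is within $\epsilon/(20S)$, in the supremum norm, of one of finitely many smooth, odd, compactly supported functions $w_1$. Fourier inversion applied to $\widetilde M$ shows that $M\mapsto w_1(M)$ is $O(1)$-Lipschitz for both $\|\cdot\|_F$ and $\tn\cdot$. The variable $\langle w_1(M),C^\circ\rangle$ is therefore $O(\sqrt\alpha)$-Lipschitz in $H$. By \eqref{bad} and \eqref{mean}, it exceeds its mean by $c\alpha$ on $\mathcal H$ when $c_1$ is small. Concentration again gives the claim.

To prove \eqref{mean}, fix a singular triple $(x/\lambda,u,v)$ of $C^\circ$. We have $u^Tw(M)v=\int w\,d\xi$, where $\xi$ is the signed spectral measure of $\widetilde M$ between $(u,0)$ and $(0,v)$. Take the Schur complement of $z-\widetilde M$ with respect to these two coordinates. The removed Gaussian row and column are independent of the remaining block. Their quadratic forms in its resolvent concentrate around the block traces, and the mixed form tends to zero. The other spikes have rank $o(n)$ and do not affect the normalized traces. Hence the Stieltjes transform of $\xi$ is
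\[
\frac x{z^2-\beta^2d-\beta^2\omega(z/\beta)-x^2}+o(1)
\]
in probability, uniformly for $x=O(1)$. This is the standard computation for a spiked matrix; compare \cite{BN12}. As $w\in C_0(\R)$, we may replace $\xi$ by the measure with this transform, at a cost $o(1)$ in expectation.

That measure has first moment $x$. Outside $[-2\beta,2\beta]$ it has mass only when $x^2>\beta^2a$. In that case it has atoms at $\pm y$, where
\[
y^2=x^2+\beta^2(d+\omega),\qquad\omega=\omega(y/\beta),
\]
with masses $\pm(x^2-\beta^2\omega)/(2xy)$. If there is no atom beyond $2$, then $x\int w\,d\xi=x^2\le4-2\beta^2\le2+\epsilon/2$.

Otherwise write $y=h+1/h=2t+\lambda(1/t-t)$ with $0<h\le t<1$. Using $d\ge2$,
\[
x\int w\,d\xi=\beta^2\omega+2t\Big(y-\frac{\beta^2(d+2\omega)}y\Big)\le\Big[\omega+2t\Big(y-\frac{2+2\omega}y\Big)\Big]+8(1-\beta).
\]
The bracket is affine in $\omega$, and $0\le\omega\le h^2$ by Lemma \ref{scalar}. Its values at the endpoints are $2t(y-2/y)$ and $h^2+2t(1/h-h)$. Both are at most $2t/h$. Finally, $y-2t\ge(1-t^2)/h$ gives $t/h\le\lambda$. So $(x/\lambda)\int w\,d\xi\le2+\epsilon/2$, and summing over the triples proves \eqref{mean}.
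\end{proof}

\subsection{Proof of statement (2)}
For a violating pair, let $C=\sum_{i=1}^K\sigma_iu_iv_i^T$ be a compact SVD, so $K=O(\alpha)$. Define
\[
l=\frac{\beta\sqrt\alpha}{\|E\|_F}\asymp1,\quad\lambda=\max\{l,1\},\quad\theta=\frac l\lambda,\quad\gamma=\frac{\lambda\varrho}{\alpha\beta^2},\quad w_i=\frac{2t(\sigma_i)}\beta,\quad x_i=\frac{\lambda\sigma_i}\beta .
\]
Since $\lambda\ge1$ and $t(\sigma_i)\,(t(\sigma_i)+\sigma_i)=1$,
\begin{equation}\label{gap}
w_i+x_i\ge2/\beta_0,\qquad(w_i+x_i)^2-x_i^2\ge4 .
\end{equation}

\emph{Step 1: discretization.} Round $\log\nu$, $\beta$, $\varrho$, $l$ and the $\sigma_i$ to a grid whose mesh is a large negative power of $2n\kappa$. Keep $\beta\le\beta_0$ and $\sigma_i>0$, and leave the values $\beta=\beta_0$ and $\varrho=0$ unchanged. Move $q$ and the two orthonormal frames to nets of the same mesh. Lemma \ref{prior} remains valid, since these changes are absorbed by its error terms. Call the rounded numbers, with $K$ and $r^\circ$, the \emph{type}. There are $e^{o(p)}$ types and $e^{o(p^2)}$ net points. It suffices to bound the probability for one type.

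Choose $\eta_0>0$ so small that $\tn{(\lambda-l)E}\le c_1/2$ whenever $l\ge1-\eta_0$. For such $l$ let $\mathcal H$ be the set in Lemma \ref{rare}. For smaller $l$ let $\mathcal H=\R^{m\times n}$. Let $P_{\mathcal H}$ be its probability under the noise law. Finally, let $\eta>0$ be a small constant chosen last. The constants in $O(\cdot)$ do not depend on $\eta$.

\emph{Step 2: a smoothed count.} For arbitrary $q\in\R^p$ and $e_i=(u_i,v_i)\in\R^{m+n}$, put
\begin{gather*}
G=A^*(q),\qquad\hat C=\sum_ix_iu_iv_i^T,\qquad\hat E=\hat C-\lambda C^*/\beta,\qquad M=G+\theta\hat C,\\
\Phi_0=\sqrt{N/\alpha}\,\big(A(\hat E)+\alpha\gamma q\big),\qquad\Phi_i=\sqrt N\,\big(\widetilde M-w_i-\theta x_i\big)e_i .
\end{gather*}
Let $\mathcal B$ be the set of points $(q,e)$ such that $\|e_i\|_2\le2$ for all $i$, $G/\|q\|_2$ is regular, $(G+\theta\hat E)/\|q\|_2\in\mathcal H$, and
\[
\big|\|q\|_2-1\big|\le\eta,\qquad\big|\theta\|\hat E\|_F/\sqrt\alpha-1\big|\le\eta,\qquad\big|\langle G,\hat E\rangle+\alpha\gamma\big|\le\eta\alpha .
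\]
Let $\varphi$ denote the density of $N(0,\eta^6I)$ in the appropriate dimension. Define
\[
\mathcal N=\int_{\mathcal B}\varphi(\Phi_0)\prod_{i=1}^K\varphi(\Phi_i),
\]
with Lebesgue measure in the coordinates $(\sqrt p\,q,\sqrt Ne_1,\dots,\sqrt Ne_K)$.

\emph{Step 3: the mean of $\mathcal N$.} Fix $(q,e)$. Membership in $\mathcal B$ and the vectors $\Phi_1,\dots,\Phi_K$ depend on $A$ only through $G$. The part of $\Phi_0$ orthogonal to $q$ is independent of $G$ and has coordinate variance $\|\hat E\|_F^2/\alpha$. On $\mathcal B$, therefore,
\[
\E[\varphi(\Phi_0)\mid G]\le(2\pi)^{-p/2}\theta^pe^{O(\eta p)} .
\]
Substitute $H=G+\theta\hat E$. On $\mathcal B$, the ratio of the Gaussian densities at $G$ and at $H$ is $\exp\{p/2-p\theta\gamma+O(\eta p)\}$. After this substitution $M=H+\theta\lambda C^*/\beta$ no longer depends on $e$, so we can integrate over $e$ first.

Insert the factors $\exp\{\eta N(4-\|e_i\|_2^2)/2\}$, which are at least one on $\mathcal B$. The Gaussian integral over $e_i$ is then at most
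\[
e^{2\eta N}\det\big((\widetilde M-y)^2+\eta^7I\big)^{-1/2},\qquad y=w_i+\theta x_i .
\]
If the domain of integration is nonempty, $M$ differs in rank at most $K$ from $\|q\|_2$ times a regular matrix. The function $\frac12\log((s-y)^2+\eta^7)$ is Lipschitz in $s$ and dominates $\log|s-y|$. By interlacing, the perturbation changes its trace by $O(K\log(2n\kappa))=o(n)$. With $|yV'(y)|\le4$, the last display is thus at most $\exp\{-NV(y)+O(\eta N)\}$. The vectors $\sqrt p\,q$ fill a volume of at most $(2\pi e)^{p/2}e^{O(\eta p)}$. Altogether,
\begin{equation}\label{upper}
\E\mathcal N\le P_{\mathcal H}\exp\Big\{p(1+\log\theta-\theta\gamma)-N\sum_iV(w_i+\theta x_i)+O(\eta p)\Big\}.
\end{equation}

\emph{Step 4: the determinant.} Fix a net point $q$, $\mathsf U=[u_i]$, $\mathsf V=[v_i]$. Let $\mathcal T$ be the space of perturbations with $\Delta q\perp q$, $\mathsf U^T\Delta\mathsf U=0$ and $\mathsf V^T\Delta\mathsf V=0$. It has codimension $2K^2+1$. On $\mathcal T$ we use the coordinates $\xi_i=\sqrt Nx_i\Delta e_i$ and $\zeta=\sqrt p\,\Delta q$.

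Compress $G$ to the orthogonal complements of $\mathsf U$ and $\mathsf V$, clip its singular values at $2$, and call the result $G_\perp$. Let $D$ be block diagonal with blocks $(w_i-\widetilde G_\perp)/x_i$. Let $\Gamma\xi$ be the projection onto $q^\perp$ of $\sA\big(\sqrt N\sum_ix_i(\Delta u_iv_i^T+u_i\Delta v_i^T)\big)$. The matrix $\Gamma$ has independent $N(0,1/p)$ entries and is independent of $G$. Define $L$ and $J$ as in Lemma \ref{det}. Apart from the clipping, $L$ is the derivative of $\Phi$ compressed to $\mathcal T$.

The eigenvalues of $J$ are $x_i/(w_i+x_i-s)$, where $s$ runs over the eigenvalues of $\widetilde G_\perp$. They are $O(1)$ by \eqref{gap}. If $G$ is regular, interlacing, \eqref{gap} and Lemma \ref{scalar}(1) give
\[
\tr(J^2-J)=N\sum_ix_i\big(x_i|V''(w_i+x_i)|-V'(w_i+x_i)\big)+o(p)\le o(p).
\]
The size of $L$ is $O(p)$, so $\log|\det(L+\mathrm i\eta I)|$ is $O(\sqrt p/\eta)$-Lipschitz in $\Gamma$. Given $G$, it exceeds its mean by $\eta p$ with probability at most $e^{-c\eta^4p^2}$. This permits a union bound over all types and net points. By Lemma \ref{det} we may therefore assume, for all of them, that
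\begin{equation}\label{logdet}
\log|\det(L+\mathrm i\eta I)|+(m+n-2K)\sum_i\log x_i\le p(\gamma-1)+N\sum_iV(w_i+x_i)+O(\eta p).
\end{equation}

\emph{Step 5: a violating pair makes $\mathcal N$ large.} At the net point of a violating pair, \eqref{eqs} gives $\|\Phi\|_2=o(\sqrt p)$. Perturb this point by a Gaussian vector $\Delta=(\xi,\zeta)\in\mathcal T$ with covariance $\eta^6(L^2+\eta^2I)^{-1}$.

By (G1), $\|\Gamma\|_2=O(1)$. Also
\[
\sqrt N\Delta e_i=(w_i+x_i-\widetilde G_\perp)^{-1}\big[(D+I)\xi\big]_i,\qquad(D+I)\xi=\xi+\Gamma^T\zeta-(L\Delta)_\xi ,
\]
where $(L\Delta)_\xi$ is the first block of $L\Delta$. By \eqref{gap}, the vectors $\zeta$ and $\sqrt N(1+x_i)\Delta e_i$ thus have joint covariance at most $O(\eta^4)I$. Let $\Delta\mathsf E$ be the matrix with columns $(1+x_i)\Delta e_i$. Gaussian comparison shows that, with probability at least $0.9$,
\[
\|\Delta q\|_2+\|\Delta\mathsf E\|_2=O(\eta^2).
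\]
Then $\tn{\Delta G}=O(\eta^2)$ and $\|\Delta\hat C\|_F=O(\eta^2\sqrt\alpha)$. At the unperturbed point, $\beta(G+\theta\hat E)$ is within $o(\sqrt\alpha)$ of $Z+lE$ in Frobenius norm. By (G3) and the choice of $\eta_0$, the perturbed point lies in $\mathcal B$ when $\eta$ is small.

Let $k=\dim\mathcal T=O(p)$. The change of $\Phi$ is the sum of four terms.
\begin{itemize}
\item The main term $L\Delta$ has covariance at most $\eta^6I$. Its norm is at most $\eta^3\sqrt k+o(\sqrt p)$ with probability tending to one.
\item The clipping error has mean square $O(K)\cdot o(n)=o(p)$, by regularity.
\item The linear term has $2K^2+1$ components outside $\mathcal T$. By (G1), their total mean square is $O(K^2+1)=o(p)$.
\item The nonlinear terms in $\Phi_0$ come from $A(\sum_ix_i\Delta u_i\Delta v_i^T)$. Those in $\Phi_i$ come from $\widetilde{\Delta G}\,\Delta e_i$ and from $\hat Cv_i-x_iu_i=\sum_jx_ju_j\langle\Delta v_j,\Delta v_i\rangle$, together with its analogue for $\hat C^T$. In the last identity $\hat C,u_j,v_j$ are the perturbed quantities. By (G1), their total contribution to $\Phi$ has norm $O(\eta^4\sqrt p)$.
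\end{itemize}
So, with probability at least $1/2$, the perturbed point lies in $\mathcal B$, it satisfies $\|\Phi\|_2^2\le\eta^6(k+O(\eta p))$, and the density of the perturbation there is at most
\[
(2\pi e\eta^6)^{-k/2}\,|\det(L+\mathrm i\eta I)|\prod_ix_i^{m+n-2K}\,e^{o(p)} .
\]
This density is taken in the coordinates of Step 2. The set of such perturbations has volume at least half the reciprocal of this bound.

Thicken that set in the remaining $2K^2+1$ directions by a large negative power of $2n\kappa$. The estimates persist, and the cost is a factor $\exp\{-O((K^2+1)\log(2n\kappa))\}=e^{-o(p)}$. On the resulting set, the integrand of $\mathcal N$ is at least $(2\pi e\eta^6)^{-k/2}e^{-O(\eta p)}$. By \eqref{logdet},
\begin{equation}\label{lower}
\mathcal N\ge\exp\Big\{p(1-\gamma)-N\sum_iV(w_i+x_i)-O(\eta p)\Big\}.
\end{equation}

\emph{Step 6: conclusion.} Apply Markov's inequality to \eqref{upper} and \eqref{lower}. On the events assumed so far, a violating pair of the given type exists with probability at most $P_{\mathcal H}\,e^{\Lambda+O(\eta p)}$, where
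\[
\Lambda=p\log\theta+p\gamma(1-\theta)+N\sum_i\big[V(w_i+x_i)-V(w_i+\theta x_i)\big].
\]
If $l\ge1$, then $\theta=1$ and $\Lambda=0$.

If $l<1$, then $\lambda=1$ and $\theta=l$. We have $\varrho/\beta^2=\varrho/\beta_0^2\le\frac98\varrho\le\frac12(d+a/4)\varrho$ and $1-l\le\log(1/l)$. Use Lemma \ref{scalar}(2), then \eqref{eqs} and $N(d+a/4)=p/\bar r$. This gives
\[
\Lambda\le\Big[N\Big(d+\frac a4\Big)\Big(\frac\varrho2+\tau(C)\Big)-p\Big]\log\frac1l\le-(\epsilon-o(1))\,p\log\frac1l .
\]
Thus the probability is at most $e^{-c_1p+O(\eta p)}$ when $l\ge1-\eta_0$, and at most $e^{-\epsilon\eta_0p+O(\eta p)}$ otherwise. Choose $\eta$ small and sum over the $e^{o(p)}$ types. This proves Theorem \ref{core}.\qed

\section{Proof of Lemma \ref{scalar}}\label{appB}

\begin{proof}
(1) We have $yV'(y)=d+2\operatorname{Re}\omega(y)\in[d-2a,4]$. For $y>2$ put $g=\omega(y)/a\in(0,1)$. Then $a(1-g)^2/g=y^2-4=(1-h^2)^2/h^2$, so $g\le h^2$. Differentiate $y^2=d+a(g+1/g)$ and use $d\ge2a$ to obtain
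\[
-\frac{yV''(y)}{V'(y)}=1+\frac{4g(a+dg+ag^2)}{(d+2ag)(1-g^2)}\le\frac{1+g}{1-g}\le\frac{1+h^2}{1-h^2}=\frac y{\sqrt{y^2-4}} .
\]

(2) Define $\chi(y)=\max\{1,y^2/2\}$ for $y\le2$, and $\chi(h+1/h)=1+h^2$ for $0<h\le1$. Then
\[
yV'(y)\le d-2a+2a\chi(y).
\]
For $y>2$ this follows from (1). On the support of $\pi$ it follows from $yV'(y)=y^2$, and below the support from $\omega(y)<0$.

Put $y_1=2t+x=t+1/t$ and $y_0=2t+lx$. On $(2t,y_1]$ we have
\begin{equation}\label{ratio}
\frac{y-2t}y\le\frac{1-t^2}{1+t^2}.
\end{equation}
Since $\int_{y_0}^{y_1}dy/(y-2t)=\log(1/l)$, it follows that $\log(y_1/y_0)\le(1-t^2)\log(1/l)$. It remains to prove
\[
I(y_0,\beta):=\int_{y_0}^{y_1}\Big[\frac{\chi(y/\beta)}y-\frac98\cdot\frac{1-t^2}{y-2t}\Big]dy\le0 .
\]
Suppose that this fails. Maximize $I(y_0,\beta')$ over $2t<y_0\le y_1$ and $\beta\le\beta'\le1$. The maximum is attained with $y_0<y_1$, and the integrand vanishes at $y_0$. By \eqref{ratio}, $\chi(y_0/\beta')>1+t^2\ge\chi(y_1/\beta')$. Hence $\beta'\partial_{\beta'}I=\chi(y_0/\beta')-\chi(y_1/\beta')>0$. This forces $\beta'=1$ and $y_0>\sqrt2$.

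For $y=h+1/h\in[2,y_1]$, the quantity $\chi(y)(y-2t)/y=1-t^2+(h-t)^2$ decreases in $y$. So $y_0\ge2$ would give $I<0$. Therefore $y_0=2u$ with $u<1$ and
\[
2u(u-t)=\tfrac98(1-t^2),
\]
which implies $t<7/9$. Integration gives $I=f_u(t)$, where
\[
f_u(t)=\frac{1-9t^2}8\log t+\frac{1+t^2}2+u^2-2tu-\frac98(1-t^2)\Big(1+\log\frac{8u}9\Big).
\]
This function is convex in $u$, and the equation for $u$ says that $\partial_uf=0$. Hence $I\le\min\{f_{5/6}(t),f_1(t)\}$. For fixed $u$,
\[
f_u''(t)=-\frac1{8t^2}-\frac94\log t-\frac18+\frac94\log\frac{8u}9
\]
increases on $(0,1/3]$ and decreases afterwards. We use the following values, rounded to the digits shown.
\[
\begin{array}{c|c|r|r|r}
u&t&f_u(t)&f_u'(t)&f_u''(t)\\\hline
5/6&1/6&-0.00293&-0.00313&-1.269\\
5/6&2/5&-0.00323&&0.480\\
1&2/5&-0.00330&&0.890\\
1&7/9&-0.00556&&-0.031
\end{array}
\]
On $(0,2/5]$, $f_{5/6}$ is first concave and then convex, with its inflection point beyond $1/6$. On the concave part it lies below its tangent at $1/6$, which stays below $-0.002$. On the convex part it is bounded by its two negative endpoint values. On $[2/5,7/9]$ we have $f_1''\ge-0.04$, so
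\[
f_1\le-0.0032+0.04\,(17/45)^2/8<0 .
\]
Thus $I<0$, a contradiction.
\end{proof}

\end{document}
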